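# More data can hurt recursive feature machines: a phase diagram in the polynomial regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive feature machine (RFM) alternates kernel ridge regression with a metric update built from the gradients of the fit. We determine when this iteration learns a Gaussian single-index model from $n\asymp d^q$ fresh samples per round, for the Gaussian kernel, a slowly diverging ridge and $q>5/2$. The answer is not monotone in $q$. For a link function of information exponent $k\ge4$ satisfying one sign condition, the successful exponents form $k-2$ disjoint intervals with explicit endpoints. The first interval begins at $5/2$ for every $k$. Inside these intervals the risk vanishes within $\log_2\log d+O(1)$ rounds. In the gaps between them the predictor stays trivial for much longer. Without the sign condition only the last interval survives. The proof rests on a relative operator-norm approximation of the empirical gradient matrix under anisotropic metrics.

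## 1 Introduction

High-dimensional kernel regression faces a polynomial barrier. With $n\asymp d^q$ samples, the kernel matrix is close to a low-degree polynomial kernel matrix plus a multiple of the identity, and the fit misses the high-degree part of the target [2, 3]. Kaushik, Romberg and Muthukumar [1] proved such a barrier for anisotropic Gaussian data.

One of their motivations was the study of iterative kernel machines, which try to escape the barrier by making the data anisotropic. The main example is the recursive feature machine [4]. It fits a kernel predictor, averages the outer products of its gradients, and uses the result as the metric of the next kernel.

This paper asks what replaces the polynomial barrier for the iterated method. The difficulty is that the metric is renormalized in every round. A fit of vanishing norm, which a risk analysis would discard, still determines the next kernel.

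**Contributions:** We follow the iteration from the isotropic metric until it either learns the target or stalls.

**(1)** Theorem 1 identifies the set of exponents $q>5/2$ at which RFM learns, up to its endpoints. For the link $\mathrm{He}_4$, it succeeds with $d^{2.7}$ samples per round, fails with $d^{3.2}$, and succeeds again with $d^{3.5}$.

**(2)** We identify two ways in which more data causes failure. The metric can settle at a stable, well-conditioned fixed point. It can also be held below a ceiling that is too low for the signal to take over.

**(3)** Theorem 2 and Propositions 1 and 2 describe one round for an anisotropic metric. The errors are relative, so the description can be iterated.

**Partial progress:** We do not treat $q\le5/2$, the reuse of one batch in all rounds, a bounded ridge, or updates that take a fractional power of the gradient matrix. Failure is proved for $d^{c}$ rounds in part of each gap, and for a number of rounds that is $o(\log d)$ in the rest. The thresholds are properties of RFM with the stated tuning, and other algorithms can use fewer samples.

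### 1.1 Related work

**Iterative kernel machines:** Zhu, Davis, Drusvyatskiy and Fazel [5] show that a diagonal variant, with fresh batches and a modified update, learns sparse hypercube polynomials of leap $k$ from $d^{k-1+\epsilon}$ samples. In [6] they show that one gradient matrix recovers the index space on the hypercube from $d^{p+\epsilon}$ samples when the terms of degree at most $p$ reveal it. They leave the second fit as a conjecture. Cheng et al. [7] track all rounds of linear RFM. We know of no earlier matching success and failure results for the nonlinear iteration.

**Kernel regression in high dimensions:** Fixed anisotropic models are studied in [1, 8, 9], and general risk formulas are proved in [10]. The variance of one fit is known to oscillate with $q$ [11]. Here the iteration turns that oscillation into a change of order one in the risk. Our concentration argument is modeled on [1]: we decouple and then bound a conditionally independent sum, using Gaussian interpolation in place of U-statistic decoupling.

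**Single-index models:** Correlational queries need about $d^{k/2}$ samples [12], and transforming the labels can do much better [13, 14]. Gradient descent performs such transformations implicitly when it reuses data [15, 16]. In our analysis the gradient outer product squares the labels.

### 1.2 Notation

We write $|v|$ for the Euclidean norm and $\|u\|$ for the norm in $L^2(N(0,I_d))$. For operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Hilbert–Schmidt and trace norms. Constants $c,C$, and those in $\lesssim$ and $\asymp$, do not depend on $d$ or on the round.

A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $X\prec X'$, or $X=O_\prec(X')$, if $X\le e^{C(\log\log d)^2}X'$ up to a negligible term. For matrices this compares quadratic forms on unit vectors. The random norms whose expectations we take have polynomially bounded moments, so we drop negligible events without comment.

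## 2 Main result

Let $x\sim N(0,I_d)$ and $y=f^*(x)+\epsilon$. Here $f^*(x)=g(w\cdot x)$, $|w|=1$, and $\epsilon\sim N(0,\sigma^2)$ is independent noise with $\sigma>0$. The link $g\ne0$ is a fixed $C^2$ function, $g''$ has polynomial growth, and $\mathbb Eg(z)=0$ for $z\sim N(0,1)$. Its *information exponent* $k$ is the index of its first nonzero Hermite coefficient. Put

$$\alpha=\frac{\mathbb E[g(z)^2(z^2-1)]}{\mathbb Ey^2}>-1,\qquad A=\frac{\mathbb E[y^2xx^\top]}{\mathbb Ey^2}=I+\alpha ww^\top .$$

A *metric* is a positive semidefinite matrix $M$ of trace one. It defines the kernel $K_M(x,x')=\exp(-\frac12(x-x')^\top M(x-x'))$, with reproducing kernel Hilbert space $\mathcal H$. Starting from $M_0=I/d$, round $t$ of RFM draws $n$ fresh samples and computes, with the kernel $K_{M_t}$,

$$\hat f_t=\arg\min_{u\in\mathcal H}\sum_i(y_i-u(x_i))^2+\lambda\|u\|_{\mathcal H}^2,\qquad Y_t=\frac1n\sum_i\nabla\hat f_t(x_i)\nabla\hat f_t(x_i)^\top,\qquad M_{t+1}=\frac{Y_t}{\operatorname{tr}Y_t}.$$

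We assume throughout that

$$n\asymp d^q,\qquad q>5/2,\qquad (\log\log d)^3\le\log\lambda=o(\log d).$$

The factor hidden in $\prec$ is then $\lambda^{o(1)}$. Write $q=r+\beta$ with $r$ an integer and $\beta\in(0,1]$, and let $\delta=\operatorname{dist}(q,\mathbb Z)$. For integers $2\le j\le k-2$ define, with $1/0=\infty$,

$$\beta_j=\frac12+\frac12\max_{0\le i\le k/2}\min\Big\{\frac1{(4i-1)_+},\ \frac{4j+3}{4k-4i-3}\Big\}\in\Big(\frac12,1\Big).$$

Set

$$\mathcal Q=\begin{cases}\displaystyle\bigcup_{j=2}^{k-2}\big(j+\tfrac12,\ j+\beta_j\big)\ \cup\ \big(k-\tfrac23,\infty\big)&\text{if }\alpha>0,\\[2mm] \big(k-\tfrac23,\infty\big)&\text{if }\alpha\le0.\end{cases}$$

**Theorem 1 (Phase diagram of RFM).** *The following limits hold in probability as $d\to\infty$.*

*(a) If $q\in\mathcal Q$, there is a constant $C$ such that*
$$\min_{t\le\log_2\log d+C}\big(\|\hat f_t-f^*\|+\|M_{t+1}-ww^\top\|_*\big)\to0 .$$

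*(b) If $q$ is outside the closure of $\mathcal Q$, then $\max_{t\le t_d}\|\hat f_t\|\to0$ for every $t_d=o(\log\lambda)$.*

*(c) If $q<k-\frac23$ and $\beta\le\frac12$, then for some $c>0$,*
$$\max_{t\le d^c}\big(\|\hat f_t\|+\|dM_{t+1}-A\|\big)\to0 .$$

Every Hermite link has $\alpha>0$. For $g=\mathrm{He}_6$,

$$\mathcal Q=\big(\tfrac52,\tfrac{58}{21}\big)\cup\big(\tfrac72,\tfrac{27}7\big)\cup\big(\tfrac92,\tfrac{104}{21}\big)\cup\big(\tfrac{16}3,\infty\big).$$

In part (c) with $\alpha>0$, the leading eigenvector of the metric converges to $w$, yet the predictor learns nothing.

The endpoints come from a one-dimensional map. Suppose $M$ has an eigenvalue $d^{-\gamma}$ in direction $w$ and most other eigenvalues are near $1/d$. We will show that the variance and the mean of the fit contribute $d^{-\mu_V(\gamma)}$ and $d^{-\mu_S(\gamma)}$ to $Y$ in that direction, where

$$\mu_V(\gamma)=\gamma+\operatorname{dist}(q-\gamma,\mathbb Z),\qquad \mu_S(\gamma)=\min_{\substack{0\le j\le k\\ j\equiv k\ (2)}}\big[(k-j)\gamma+2(j\gamma-q)_+\big].$$

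The bulk contributes $d^{-\delta}$ to the trace. One round therefore maps $\gamma$ to $(\min\{\mu_V(\gamma),\mu_S(\gamma)\}-\delta)_+$. We record three elementary facts.

- **(E1)** The function $\mu_V$ has slopes $0$ and $2$, and $\mu_V(1)=1+\delta$. If $\beta>\frac12$, then $\mu_V(\gamma)=\max\{\beta,2\gamma-\beta\}$ on $[\beta-\frac12,1]$. The function $\mu_S$ has slope at least $2$ wherever it is positive.
- **(E2)** The sign of $\mu_S(1)-1-\delta$ is that of $k-\frac23-q$, and $\mu_S(1)\ge2$ if $q\le k-1$. Indeed, the term $j=k$ equals $2(k-q)_+$ and the other terms are at least $2$.
- **(E3)** If $\beta>\frac12$ and $r\le k-2$, the sign of $\mu_S(2\beta-1)-\beta$ is that of $\beta-\beta_r$. To check this, write the term $j=k-2i$ as $\max\{2i\gamma,\,2(k-i)\gamma-2q\}$ and solve the two linear inequalities in $\beta$.

## 3 Gradient matrix approximation in the polynomial regime

Fix a metric $M$. We use coordinates in which it is diagonal, with entries $m_1\ge\dots\ge m_d$ and eigenvectors $e_b$. Define $\omega_b\in[0,0.4)$ by $m_b=\omega_b/(1-\omega_b)^2$, so that $m_b/3\le\omega_b\le m_b$. Put $s_b^2=(1+\omega_b)/(1-\omega_b)$ and $c_b=(1-\omega_b^2)^{-1/2}$.

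By Mehler's formula [17, §4.3.1], the integral operator $T$ of $K_M$ has eigenvalues and orthonormal eigenfunctions

$$\tau_\nu=\tau_0\prod_b\omega_b^{\nu_b},\qquad \varphi_\nu(x)=\varphi_0(x)\prod_b\frac{\mathrm{He}_{\nu_b}(s_bx_b)}{\sqrt{\nu_b!}},\qquad \nu\in\mathbb N^d .$$

Here $\tau_0=\prod_b(1-\omega_b)\asymp1$ and $\varphi_0(x)=\prod_bs_b^{1/2}e^{-(s_b^2-1)x_b^2/4}$. The lowering operators $a_b\varphi_\nu=\sqrt{\nu_b}\,\varphi_{\nu-e_b}$ satisfy

$$a_b=s_b^{-1}\partial_b+c_b\omega_bx_b=c_b(\partial_b+\omega_b\partial_b^*),\qquad \partial_b=c_b(a_b-\omega_ba_b^*),\qquad a_bT=\omega_bTa_b. \tag{1}$$

Let $\mathcal N=\sum_ba_b^*a_b$, which multiplies $\varphi_\nu$ by its *level* $|\nu|=\sum_b\nu_b$.

Changing $n$ by one, we index the batch by $0,\dots,n$. Let $\hat f$ and $Y$ be computed from the whole batch. Let $f$ be the fit to samples $1,\dots,n$, and let $\bar f=\mathbb Ef$. Put $N=n/\lambda$ and $P=NT(1+NT)^{-1}$, with eigenvalues $p_\nu\asymp\min(1,N\tau_\nu)$. Define three deterministic matrices by

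$$v^\top Sv=\|\partial_v\bar f\|^2,\qquad v^\top Vv=\mathbb E\|\partial_v(f-\bar f)\|^2,\qquad v^\top Wv=\tfrac1n\|\partial_vP\|_F^2 .$$

By (1), $W$ is diagonal, with

$$nW_{bb}=c_b^2\sum_\nu p_\nu^2\big(\nu_b+\omega_b^2(\nu_b+1)\big). \tag{2}$$

From now on $\eta=\lambda^{-1/3}$.

**Theorem 2 (Gradient matrix approximation).** *There is $c_0>0$ such that, if $\|M\|\le d^{-c}$, then with probability at least $1-d^{-c_0}$,*
$$\pm(Y-S-V)\preceq\eta\,(S+V)+d^{-1-\delta-c_0}I .$$
*Moreover $W\prec V\prec W$, and $\mathbb E\|\hat f-\bar f\|^2\prec\|P\|_F^2/n\le1/\lambda$.*

Call $M$ *flat* if $\|M\|\le d^{-c}$ and all but $d^{o(1)}$ of its eigenvalues equal $d^{-1+o(1)}$. Those eigenvalues form the *bulk*, and the rest are *outliers*. The size of the mean is measured by

$$\xi=\max_{0\le j\le k,\ j\equiv k\ (2)}m_1^{(k-j)/2}\min(1,Nm_1^j).$$

This is increasing in $m_1$, and $\xi^2=d^{-\mu_S(\gamma)+o(1)}$ when $m_1=d^{-\gamma+o(1)}$.

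**Proposition 1 (The variance).** *Let $M$ be flat.*

*(a) We have $\|P\|_F^2/n=d^{-\delta+o(1)}$. If $\gamma\in(0,1]$ and $m_b\le d^{-\gamma+o(1)}$, then $W_{bb}\le d^{-\mu_V(\gamma)+o(1)}$, with equality if $m_b=d^{-\gamma+o(1)}$.*

*(b) Suppose also that the bulk eigenvalues are $\asymp1/d$ and $\xi\le d^{-c}$. If $\beta\le\frac12$, assume there are no outliers, put $D=I$, and let $v$ be arbitrary. If $\beta>\frac12$, put $D=dM$ and let $v\in\operatorname{span}\{e_b:m_b\le Cd^{-\beta}\}$. There is a scalar $\kappa=\kappa(M)=d^{-1-\delta+o(1)}$ such that*
$$|v^\top Vv-\kappa\,v^\top DADv|\le\eta\kappa\,(|Dv|^2+|v|^2).$$

Part (b) explains the role of $\beta$. For $\beta\le\frac12$ the variance comes mainly from level $r$, which is fitted without shrinkage and so forgets $M$. For $\beta>\frac12$ it comes from level $r+1$, which acts on the sample like extra ridge. That level is fitted in proportion to its eigenvalues, and the metric is squared.

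**Proposition 2 (The mean).** *Let $\|M\|\le d^{-c}$ and $\theta=|w-e_1|$.*

*(a) We have $\|\bar f\|^2+\operatorname{tr}S\prec\xi^2+1/n$. If $\theta\prec\lambda^{-1/4}$, then $\xi^2\prec S_{11}+1/n$ and $\sum_{b\ge2}S_{bb}\prec\lambda^{-1/2}\xi^2+1/n$.*

*(b) All unit vectors $v$ in a subspace of codimension $O(\log^2d)$ satisfy $v^\top Sv\prec|Mv|^2+1/n$.*

*(c) All unit vectors $v\perp e_1$ satisfy $v^\top Sv\prec m_1^2+(Nm_2m_1^{k-1})^2+1/n$.*

**Proposition 3 (The last round).** *If $m_1=d^{-o(1)}$ and $|w-e_1|\to0$, then $\|\hat f-f^*\|\to0$ and $\|Y/\operatorname{tr}Y-ww^\top\|_*\to0$ in probability.*

These four results are proved in Appendices B–E.

## 4 Proof of Theorem 1

Batches are independent, so we apply Section 3 conditionally on $M_t$. A union bound makes the conclusion of Theorem 2 hold in every round where we use it.

### 4.1 Failure

Let $q<k-\frac23$. If $\|M\|\lesssim1/d$, then (E2) and Proposition 2(a) give $\|S\|\le d^{-1-\delta-c}$, which is $o(\eta\kappa)$.

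**The case $\beta\le\frac12$.** If all eigenvalues of $M_t$ are $\asymp1/d$, Theorem 2 and Proposition 1(b) give $Y_t=\kappa(A+O(\eta))$. Hence $dM_{t+1}=A+O(\eta)$, and the hypothesis persists because $A$ is positive definite. Also $\mathbb E\|\hat f_t\|^2\le d^{-\beta+o(1)}$ in each such round. Markov's inequality and a union bound prove part (c).

**The case $\beta>\frac12$ and $\alpha\le0$.** Let $\rho_t=(1+\alpha)^{2^t-1}\le1$ and
$$\eta_t=\|dM_t-I+(1-\rho_t)ww^\top\| .$$
While $\eta_t$ is small, Proposition 1(b) gives $Y_t/\kappa=(dM_t)A(dM_t)+O(\eta)$. Since $\rho_{t+1}=(1+\alpha)\rho_t^2$, we obtain $\eta_{t+1}\le C(\eta_t+\eta)$. As $\eta_0=0$, it follows that $\eta_t=o(1)$ for $t=o(\log\lambda)$.

**The case $\beta>\beta_r$.** By (E3), we can choose $\gamma_0\in(\beta-\frac12,2\beta-1)$ with $\mu_S(\gamma_0)>\beta=\mu_V(\gamma_0)$. We prove two statements by induction:

- $\|M_t\|\le d^{-\gamma_0}$;
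- all but $R_t=d^{o(1)}$ eigenvalues of $M_t$ lie in an interval $[u_t,(1+\eta_t)u_t]$, where $\eta_t=o(1)$.

They hold at $t=0$ with $R_0=\eta_0=0$. Together they imply $u_t\sim1/d$, so $M_t$ is flat.

Intersect the bulk eigenspace with $(M_tw)^\perp$ and with the subspace of Proposition 2(b). Unit vectors in this intersection satisfy $v^\top Sv\prec d^{-2}$, and hence
$$v^\top Y_tv=\kappa(du_t)^2(1+O(\eta_t+\eta)).$$
By the min–max principle we may take $R_{t+1}\le2R_t+O(\log^2d)$ and $\eta_{t+1}\le C(\eta_t+\eta)$. For $t=o(\log\lambda)$ these recursions preserve the second statement.

We also have $\operatorname{tr}Y_t\ge d^{\beta-1-o(1)}$, while Propositions 1(a) and 2(a) give $\|Y_t\|\le d^{-\beta+o(1)}$. Thus $\|M_{t+1}\|\le d^{-(2\beta-1)+o(1)}\le d^{-\gamma_0}$, which closes the induction.

In the last two cases $\xi\le d^{-c}$ in every round, so $\mathbb E\|\hat f_t\|^2\prec1/\lambda$. Markov's inequality and a union bound prove part (b).

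### 4.2 Success

Say that $M$ is *aligned with exponent $\gamma$* if $m_1=d^{-\gamma+o(1)}$, a leading eigenvector satisfies $|e_1-w|\prec\lambda^{-1/4}$, and $M$ is flat when $\gamma>0$. By Proposition 3, it suffices to reach exponent $0$.

**Lemma 1 (One step of the exponent map).** *Let $M$ be aligned with exponent $\gamma>0$, and put $\mu=\min\{\mu_V(\gamma),\mu_S(\gamma)\}$. Suppose $m_2\le d^{-\gamma_2+o(1)}$, where $\gamma_2\in[\gamma,1]$ and $\mu_V(\gamma_2)>\mu$. With probability tending to one, the next metric is aligned with exponent $(\mu-\delta)_+$.*

*Proof.* Let $Y_\perp$ be the compression of $Y$ to $e_1^\perp$. Theorem 2 and Propositions 1(a) and 2(a) give

$$\|Y\|=d^{-\mu+o(1)},\qquad W_{11}+\xi^2\prec Y_{11},\qquad \|Y_\perp\|\prec d^{-\mu_V(\gamma_2)+o(1)}+\lambda^{-1/2}\xi^2\prec\lambda^{-1/2}Y_{11}.$$

Since $Y$ is positive semidefinite, $\|Y-Y_{11}e_1e_1^\top\|\prec\lambda^{-1/4}Y_{11}$. Its leading eigenvector is therefore within $O_\prec(\lambda^{-1/4})$ of $e_1$.

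On the intersection of the bulk eigenspace with the subspace of Proposition 2(b), unit vectors satisfy $v^\top Yv=d^{-1-\delta+o(1)}$. So all but $d^{o(1)}$ eigenvalues of $Y$ have this size, and $\operatorname{tr}Y=d^{-\min(\mu,\delta)+o(1)}$. Dividing by the trace proves the lemma. ∎

**Growth driven by the mean.** Let
$$\mathcal T=\{\gamma\in(0,1]:\ \mu_S(\gamma)<\min(\mu_V(\gamma),\gamma+\delta)\}.$$
By (E1), if $\gamma\in\mathcal T$ then $(0,\gamma]\subset\mathcal T$. For $\gamma\in\mathcal T$, Lemma 1 applies with $\gamma_2=\gamma$ and gives the new exponent $(\mu_S(\gamma)-\delta)_+<\gamma$. By the slope bound in (E1), the decrements do not shrink until $0$ is reached. Every exponent in $\mathcal T$ thus leads to success in $O(1)$ rounds.

If $q>k-\frac23$, then $1\in\mathcal T$ by (E2). The metric $M_0$ is aligned with exponent $1$, taking $e_1=w$. This proves part (a) for such $q$.

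It remains to treat $\alpha>0$, $r\le k-2$ and $\frac12<\beta<\beta_r$. Put $\gamma_*=2\beta-1$. Then $\mu_V(\gamma_*)=\gamma_*+\delta=\beta$, so $\gamma_*\in\mathcal T$ by (E3).

**Leaving the isotropic metric.** By (E2), choose $\gamma_1<1$ with $\mu_S(\gamma_1)>\frac32$ and $2\gamma_1-1>\beta$. Suppose that $\|M_t\|\le d^{-\gamma_1}$ and that $M_t$ has:

- leading eigenvalue $\rho_tu_t$, with an eigenvector $e$ such that $|e-w|\le\eta_t=o(1)$;
- all other eigenvalues in $[u_t,(1+\eta_t)u_t]$.

Initially $\rho_0=1$, $e=w$ and $\eta_0=0$. The choice of $\gamma_1$ gives $\|S\|=o(\eta\kappa)$, so $\pm(Y_t-\kappa DAD)\preceq C\eta\kappa D^2$ with $D=dM_t$. Since $A=I+\alpha ee^\top+O(\eta_t)$, a scalar multiple of $Y_t$ lies between $(1\pm C(\eta_t+\eta))Y^\circ$ in the semidefinite order, where
$$Y^\circ=(1+\alpha)\rho_t^2\,ee^\top+(I-ee^\top).$$

The spectral gap of $Y^\circ$ is at least $\frac{\alpha}{1+\alpha}\|Y^\circ\|$. The min–max principle and the Davis–Kahan theorem give
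$$\eta_{t+1}\le C(\eta_t+\eta),\qquad \rho_{t+1}=(1+\alpha)\rho_t^2\,(1+O(\eta_t+\eta)).$$
For $t=O(\log\log d)$ we conclude that $\eta_t\le\lambda^{-1/4}$ and $\log((1+\alpha)\rho_t)=2^t(\log(1+\alpha)+o(1))$.

Hence $\|M_t\|$ first exceeds $d^{-\gamma_1}$ at a time $\log_2\log d+O(1)$. At that time $m_2\asymp1/d$ and $\|M_t\|\lesssim d^{1-2\gamma_1}$. Condition on this metric. By passing to subsequences, we may assume that it is aligned with a fixed exponent $\gamma\in[2\gamma_1-1,\gamma_1]$.

**Growth driven by the variance.** Suppose $M$ is aligned with exponent $\gamma\in(\gamma_*,1)\setminus\mathcal T$, and that
$$m_2\le d^{-\gamma_2+o(1)},\qquad \gamma_2=\min(1,\gamma+\beta). \tag{3}$$
The metric just obtained satisfies (3). By (E1), $\mu_V(\gamma)\le\gamma+\delta$, so $\gamma\notin\mathcal T$ means $\mu_S(\gamma)\ge\mu_V(\gamma)$. Since $\gamma_2>\max(\gamma,\beta)$, Lemma 1 applies and gives the new exponent $\gamma'=\max(2\gamma-1,\gamma_*)$.

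If $\gamma\le\beta$, then $\gamma'=\gamma_*\in\mathcal T$. If $\gamma>\beta$, we must check (3) for the next metric. In this case $(Nm_1^k)^2\le\xi^2\le d^{\beta-2\gamma+o(1)}$. Propositions 1(a) and 2(c) then give
$$\|Y_\perp\|\le d^{o(1)}\big(d^{\beta-2\gamma_2}+d^{-2\gamma}\big).$$
Divide by $\operatorname{tr}Y=d^{\beta-1+o(1)}$ and use interlacing. The second eigenvalue of the next metric has exponent at least
$$\min(2\gamma_2-1,\ 2\gamma-1+\beta)=\min(1,\gamma'+\beta),$$
which is (3).

The quantity $1-\gamma$ starts at no less than $1-\gamma_1$ and doubles in each such round. So the exponent enters $\mathcal T\cap[\gamma_*,\gamma_1]$ within $O(1)$ rounds. If it enters at $\gamma$, the next exponent is at most $\max(2\gamma-1,\gamma_*)$. It therefore reaches $[0,\gamma_*]$, and then $0$, in a number of rounds that is bounded independently of the subsequence. This completes the proof of Theorem 1. ∎

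## A Auxiliary lemmas

We use four standard inequalities.

- **Hypercontractivity.** A Hilbert-valued Gaussian polynomial $Q$ of degree $j$ satisfies $\|Q\|_{L^p}\le(p-1)^{j/2}\|Q\|$ for $p\ge2$. Consequently $\|Q\|\le C_j\|Q\|_{L^1}$.
- **Efron–Stein.** If $F$ is a Hilbert-valued function of independent variables, and $F_i$ does not depend on the $i$th one, then $\mathbb E\|F-\mathbb EF\|^2\le\sum_i\mathbb E\|F-F_i\|^2$.
- **Maurey–Pisier** [18, Theorem 2.2]. Let $F$ be a $C^1$ map into a finite-dimensional normed space, with derivative of polynomial growth. For independent standard Gaussian vectors $X,X'$, we have $\mathbb E\|F(X)-\mathbb EF(X)\|\le\frac\pi2\mathbb E\|F'(X)X'\|$.
- **Intrinsic-dimension Bernstein** [19, Chapter 7]. Let $Z_i$ be independent, centered and self-adjoint, with $\|Z_i\|\le U$, $\sum\mathbb EZ_i^2\preceq\mathcal V$ and $\|\mathcal V\|\le v$. For $s\ge\sqrt v+U/3$,
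$$\mathbb P\Big(\Big\|\sum Z_i\Big\|>s\Big)\le C\Big(1+\frac{\operatorname{tr}\mathcal V}{v}\Big)\exp\Big(-\frac{s^2/2}{v+Us/3}\Big).$$
The bound extends to trace-class operators by finite-dimensional compression.

Write $\psi_x=K_M(x,\cdot)$ and $\psi_i=\psi_{x_i}$. On $\mathcal H$ define
$$\Sigma=\mathbb E\,\psi_x\otimes\psi_x,\qquad G=\Big(\sum_{i=1}^n\psi_i\otimes\psi_i+\lambda\Big)^{-1},\qquad \bar G=(n\Sigma+\lambda)^{-1}.$$
Put $\ell(x)=\langle\psi_x,G\psi_x\rangle_{\mathcal H}\in[0,1/\lambda]$ and $\|u\|_n^2=\sum_iu(x_i)^2+\lambda\|u\|_{\mathcal H}^2$. We have $n\bar G\psi_x=\sum_\nu p_\nu\varphi_\nu(x)\varphi_\nu$, and so
$$v^\top Wv=n\,\mathbb E\|\partial_v(\bar G\psi_x)\|^2 .$$
The estimates below are unaffected by adding or removing a bounded number of samples.

**Lemma 2 (Regularity).**

*(a) The derivatives of $\psi_x$ in $x$ satisfy $\|\partial_{v_1}\cdots\partial_{v_j}\psi_x\|_{\mathcal H}\le C_j\prod_i|M^{1/2}v_i|$ and $\sum_b\|\partial_b\psi_x\|^2_{\mathcal H}=1$.*

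*(b) We have $\|\nabla u\|^2\lesssim\langle u,(1+\mathcal N)u\rangle$. For $u\in\mathcal H$ this is $\lesssim\log^2d\,\|u\|^2+e^{-c\log^2d}\|u\|_{\mathcal H}^2$.*

*(c) If $\|M\|\le d^{-c}$ and $\|u\|_{\mathcal H}\le d^C$, then $|u(x)|+|\nabla u(x)|+\|\nabla^2u(x)\|\prec\|u\|$ w.o.p. over $x$.*

*Proof.* Let $z,z'\sim N(0,M)$ be independent. Since $K_M(x,x')=\mathbb Ee^{iz\cdot(x-x')}$, the $j$th partial derivatives of $\psi_x$ have Gram matrix $\Gamma_j=\mathbb E\,z^{\otimes j}(z^{\otimes j})^\top$. This gives (a).

The first claim in (b) follows from (1). For the second, split at level $\log^2d$ and use $\tau_\nu\le0.4^{|\nu|}$.

For (c), hypercontractivity gives $\|\Gamma_j\|_F=(\mathbb E(z\cdot z')^{2j})^{1/2}\le(2j\|M\|_F)^j$. The ordinary Hermite components $u_j$ of $u$ therefore satisfy
$$\|u_j\|^2=\|\mathbb E\nabla^ju\|_F^2/j!\le(2e\|M\|_F)^j\|u\|_{\mathcal H}^2,$$
and $\|M\|_F\le d^{-c/2}$. With $p=\log^2d$, the $L^p$ norms of $u$, $\nabla u$ and $\nabla^2u$ are at most $\sum_j(1+j)p^{j/2}\|u_j\|$. The terms with $j\le\log\log d$ sum to $O_\prec(\|u\|)$, and the rest are negligible. Markov's inequality finishes the proof. ∎

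**Lemma 3 (Sampling).** *For any metric, w.o.p. all $u\in\mathcal H$ satisfy*
$$n\|u\|^2+\lambda\|u\|_{\mathcal H}^2\lesssim\|u\|_n^2,\qquad \sum_i|\nabla u(x_i)|^2\lesssim\log^2d\,\|u\|_n^2 .$$

*Proof.* Apply Bernstein's inequality to the centered versions of $\bar G^{1/2}B_i\bar G^{1/2}$, where $B_i$ is $\psi_i\otimes\psi_i$ or $\sum_b\partial_b\psi_{x_i}\otimes\partial_b\psi_{x_i}$. These operators are positive, with trace at most $1/\lambda$. Their expected sum has norm at most $K$, where $K=1$ in the first case and $K=C\log^2d$ in the second by Lemma 2(b). With $v=K/\lambda$, a deviation of $K/2$ has probability at most $Cne^{-c\lambda}$. ∎

A subscript $-$ indicates that sample $1$ is removed. The Sherman–Morrison formula gives

$$f=f_-+\frac{y_1-f_-(x_1)}{1+\ell_-(x_1)}\,G_-\psi_1,\qquad G=G_--\frac{G_-\psi_1\otimes G_-\psi_1}{1+\ell_-(x_1)}. \tag{4}$$

**Lemma 4 (Leaving one sample out).** *Let $\|M\|\le d^{-c}$ and $|v|=1$.*

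*(a) W.o.p., the values and first two derivatives of $f_-$ and $f$ at $x_1$ are $O_\prec(1)$.*

*(b) We have $n\mathbb E\|\partial_v((G_--\bar G)\psi_1)\|^2\prec v^\top Wv/\lambda$. The same holds without $\partial_v$, with $\|P\|_F^2/n$ in place of $v^\top Wv$.*

*(c) We have $\mathbb E\|\partial_v\ell\|^2\prec v^\top Wv/\lambda$.*

*(d) We have $\mathbb E\|f-f_-\|^2\prec1/n$ and $\sup_x\operatorname{Var}\ell(x)\prec1/n$.*

*Proof.* (a) Since $\|f_-\|_n^2\le\sum y_i^2$, Lemma 3 gives $\|f_-\|\prec1$. Apply Lemma 2(c) to $f_-$, and Lemma 2(a) to the correction in (4).

(b) Put $Z=\bar G^{-1}-G_-^{-1}$, so that $G_--\bar G=\bar GZG_-$. Independence and $\langle\psi_x,\bar G\psi_x\rangle_{\mathcal H}\le1/\lambda$ give
$$\mathbb E[Z\bar GZ]\preceq(n-1)\Sigma/\lambda+\Sigma\bar G\Sigma\preceq n\Sigma/\lambda. \tag{5}$$
By Lemma 3, $nG_-\Sigma G_-\preceq C\bar G$ w.o.p. Up to a negligible term, we obtain
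$$n\,\mathbb E[(G_--\bar G)\Sigma(G_--\bar G)]\preceq(C/\lambda)\,n\bar G\Sigma\bar G.$$
Conjugate by $\partial_v:\mathcal H\to L^2$, or by the inclusion map, and take traces.

(c) Let $\ell^\circ(x)=\langle\psi_x,\bar G\psi_x\rangle_{\mathcal H}$ and $u=\bar G\psi_x$. The kernel is translation invariant, so shifting $x$ is equivalent to shifting the data distribution the other way. Differentiating this identity gives $\partial_v\ell^\circ(x)=2n\langle u,\partial_vu\rangle$. Since $n\|u\|^2\le1/\lambda$, we get $\|\partial_v\ell^\circ\|^2\le4v^\top Wv/\lambda$.

Now let $Z=\bar G^{-1}-G^{-1}$, which also satisfies $\mathbb E[Z\bar GZ]\preceq n\Sigma/\lambda$. By Lemma 3, w.o.p.
$$|\partial_v(\ell-\ell^\circ)(x)|=2|\langle\partial_v\psi_x,\bar GZG\psi_x\rangle_{\mathcal H}|\lesssim\lambda^{-1/2}\|\bar G^{1/2}Z\bar G\,\partial_v\psi_x\|_{\mathcal H}.$$
The right side has mean square at most $\lambda^{-2}n\mathbb E\|\bar G\partial_v\psi_x\|^2=\lambda^{-2}v^\top Wv$, because the kernel of $P$ is symmetric.

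(d) By Lemma 3, w.o.p. $\|G_-\psi_x\|^2\lesssim1/n$ for all $x$. The first claim follows from (4) and (a). For the second, Efron–Stein and Lemma 2(c) give $\operatorname{Var}\ell(x)\le n\mathbb E[(G_-\psi_x)(x_1)^4]\prec1/n$. ∎

## B Proof of Theorem 2

**Comparing $V$ and $W$:** By Efron–Stein, (4) and Lemma 4,
$$v^\top Vv\prec n\mathbb E\|\partial_v(G_-\psi_1)\|^2\prec v^\top Wv .$$
The same argument without $\partial_v$, together with Lemma 4(d), gives $\mathbb E\|\hat f-\bar f\|^2\prec\|P\|_F^2/n$. Also $\|P\|_F^2\le N\operatorname{tr}T=N$.

For the lower bound, condition on the inputs and keep only the variance due to label noise. This gives $v^\top Vv\ge\sigma^2n\mathbb E\|\partial_v(G\psi_1)\|^2$. Since $G\psi_1=G_-\psi_1/(1+\ell_-(x_1))$, Lemma 4(b) yields $W\prec V$.

**The expectation of $Y$:** By exchangeability, $v^\top(\mathbb EY)v=\mathbb E(\partial_v\hat f(x_0))^2$. Applying (4) to sample $0$ gives
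$$\partial_v\hat f(x_0)=\partial_vf(x_0)+\frac{y_0-f(x_0)}{2(1+\ell(x_0))}\,\partial_v\ell(x_0).$$
The first term has mean square $v^\top(S+V)v$. By Lemma 4(c), the second has mean square $O_\prec(v^\top Vv/\lambda)$. Hence $\pm(\mathbb EY-S-V)\prec\lambda^{-1/2}(S+V)$.

**Sensitivity to the data:** Write $Y=J^\top J$, where $J$ has rows $(n+1)^{-1/2}\nabla\hat f(x_i)^\top$. Regard $J$ as a function of the standard Gaussian vector $X=(x_i,\epsilon_i/\sigma)_i$. Dots denote derivatives along a unit direction in $X$. The normal equation is
$$\sum_i(y_i-\hat f(x_i))u(x_i)=\lambda\langle\hat f,u\rangle_{\mathcal H}\qquad(u\in\mathcal H).$$
Differentiate it and then take $u=\dot f$, the derivative of $\hat f$:
$$\|\dot f\|_n^2=\sum_i\big(\dot y_i-\nabla\hat f(x_i)\cdot\dot x_i\big)\dot f(x_i)+\sum_i\big(y_i-\hat f(x_i)\big)\nabla\dot f(x_i)\cdot\dot x_i .$$
Cauchy–Schwarz and Lemmas 3 and 4(a) give $\|\dot f\|_n\prec1$. Therefore, w.o.p. and for all unit directions,
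$$\|\dot J\|_F^2=\frac1{n+1}\sum_i|\nabla\dot f(x_i)+\nabla^2\hat f(x_i)\dot x_i|^2\prec\frac1n .$$
Thus the norm $L$ of the differential of $J$ satisfies $\mathbb EL^2\prec1/n$.

**Decoupling:** Put $c_1=(q-\delta-2)/2$, which is positive because $q>5/2$. Let
$$\zeta=d^{-1-\delta-c_1},\qquad B=\mathbb EY+\zeta I,\qquad \Delta=\mathbb E\|B^{-1/2}(Y-\mathbb EY)B^{-1/2}\|.$$
The Maurey–Pisier inequality gives $\Delta\le\pi\,\mathbb E\|B^{-1/2}J^\top\dot JB^{-1/2}\|$, where $\dot J$ is now the derivative along an independent copy $X'$.

Conditionally on $X$, the bilinear form of this matrix at two unit vectors is a centered Gaussian variable. Its standard deviation is at most $L\zeta^{-1/2}\|JB^{-1/2}\|$. Take the maximum over a $\frac14$-net with $9^{2d}$ pairs, and use $\mathbb E\|JB^{-1/2}\|^2\le1+\Delta$. We obtain
$$\Delta\prec\sqrt{d/(n\zeta)}\,\sqrt{1+\Delta}\asymp d^{-c_1/2}\sqrt{1+\Delta}.$$
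So $\Delta\prec d^{-c_1/2}$. Markov's inequality and the estimate of $\mathbb EY$ prove the theorem with $c_0=c_1/5$. ∎

## C Proof of Proposition 1

**Part (a).** Let $F(u)=\sum_\nu\min(1,u\tau_\nu)^2$, and take $u=d^{s+o(1)}$ with $0\le s\le q$. We have
$$\sum_{|\nu|=j}\tau_\nu^2\le\|M\|_F^{2j}\le d^{-cj}. \tag{6}$$
So levels above a large constant contribute $O(1)$, even with an extra weight $1+|\nu|$. On bounded levels, the outlier part of $\nu$ has $d^{o(1)}$ possible values and can only decrease $\tau_\nu$. Counting bulk multi-indices of each degree $j$ gives
$$F(u)=d^{o(1)}\max_{j\ge0}d^j\min(1,d^{s-j})^2=d^{\,s-\operatorname{dist}(s,\mathbb Z)+o(1)},$$
with or without the weight.

Taking $u=N$ gives the estimate of $\|P\|_F^2$. In (2), use $\sum_\nu p_\nu^2\nu_b=\sum_\nu(\nu_b+1)p_{\nu+e_b}^2$ and $\omega_bp_\nu\le p_{\nu+e_b}$. These show that $nW_{bb}$ lies, up to constants, between the unweighted and weighted versions of $F(Nm_b)$. Both are increasing in $m_b$, and (a) follows.

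**Part (b).** We first replace $f$ by the independent sum $\sum_iy_i\bar G\psi_i$. By (4),
$$f-f_--y_1\bar G\psi_1=\frac{y_1-f_-(x_1)}{1+\ell_-(x_1)}(G_--\bar G)\psi_1-\frac{f_-(x_1)+y_1\ell_-(x_1)}{1+\ell_-(x_1)}\bar G\psi_1 .$$
Lemma 4(b) controls the first term. By Lemma 2(c), the second coefficient is $O_\prec(\|f_-\|+1/\lambda)$. The norm $\|f_-\|$ is independent of $x_1$, and $\mathbb E\|f_-\|^2\prec1/\lambda$ by Theorem 2 and Proposition 2(a). Also $\mathbb E[y_1\bar G\psi_1]=Pf^*/n$. Efron–Stein, applied to $\partial_v(f-\sum_iy_i\bar G\psi_i)$, gives for unit $v$

$$\sqrt{v^\top Vv}=\Big(\tfrac1n\mathbb E\big[y^2\|H_v(x)\|^2\big]\Big)^{1/2}+O_\prec\Big(\sqrt{v^\top Wv/\lambda}+n^{-1/2}\Big), \tag{7}$$

where $H_v(x)=\sum_\nu p_\nu\varphi_\nu(x)\,\partial_v\varphi_\nu$. Since $y^2\prec1$ w.o.p., it is enough to approximate $H_v$ in mean square.

Expand $\partial_v$ by (1). The terms containing $a_b^*$ have mean square at most $d^{q-\delta+o(1)}|Mv|^2$ by part (a). The remaining terms form the orthogonal sum
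$$\sum_{b,\nu}v_bc_b\sqrt{\nu_b+1}\;p_{\nu+e_b}\,\varphi_{\nu+e_b}(x)\,\varphi_\nu . \tag{8}$$

Define a degree $j$, weights $\pi_\nu$ and a vector $u$ as follows:

- if $\beta\le\frac12$, take $j=r-1$, $\pi_\nu=1$ and $u=v$;
- if $\beta>\frac12$, take $j=r$, $\pi_\nu=N\tau_\nu/d$ and $u=dMv$.

Let $\mathcal I$ be the set of $\{0,1\}$-valued multi-indices of degree $j$ supported in the bulk. Put $\Omega=\sum_{\nu\in\mathcal I}\pi_\nu^2$. Then $\Omega\asymp d^{r-1}$ in the first case and $\Omega\asymp N^2d^{-r-2}$ in the second. In both cases $\Omega/n=d^{-1-\delta+o(1)}$.

Each of the following has mean square $O(\lambda^{-2})\,\Omega\,(|u|^2+|v|^2)$.

1. The terms containing $a_b^*$, by the bound above.
2. The terms of (8) where $\nu$ has bulk degree below $j$. By the count in part (a), they contribute at most $d^{j-1+o(1)}|v|^2$.
3. The terms where $\nu$ has bulk degree at least $j$ and $|\nu|>j$. Use $p_{\nu+e_b}\le Nm_b\tau_\nu$ and apply (6) separately to the bulk and the outliers. The relative size is $O(d^{2\beta-1}\lambda^{-2})$ in the first case and $O(\|M\|_F^2)$ in the second.
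4. The bulk terms of degree $j$ where $\nu+e_b$ has a repeated index. Their relative size is $O(1/d)$.

In the terms that remain, $v_bc_bs_bp_{\nu+e_b}=u_b\pi_\nu(1+O(1/\lambda))$ and $\varphi_{\nu+e_b}=s_bx_b\varphi_\nu$. We may insert the terms $u_b\pi_\nu x_b\varphi_\nu(x)\varphi_\nu$ with $\nu_b=1$ at relative cost $O(1/d)$. With the same mean-square error, then,
$$H_v(x)\approx(u\cdot x)\sum_{\nu\in\mathcal I}\pi_\nu\varphi_\nu(x)\varphi_\nu .$$

The squared norm of the right side is $\Omega(u\cdot x)^2\varphi_0(x)^2U(x)$. Here $U$ is a weighted average, with comparable weights, of the products $\prod_{b:\nu_b=1}s_b^2x_b^2$. Two random members of $\mathcal I$ intersect with probability $O(1/d)$, so $\|U-1\|\lesssim d^{-1/2}$. Also $\varphi_0$ is bounded and $\|\varphi_0-1\|\lesssim\|M\|_F$. Therefore
$$\mathbb E[y^2(u\cdot x)^2\varphi_0^2U]=\mathbb Ey^2\,\big(u^\top Au+O(d^{-c})|u|^2\big).$$
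The same calculation without $y^2$ gives $v^\top Wv\lesssim(\Omega/n)(|u|^2+|v|^2)$. Since $u=Dv$, substituting in (7) proves (b) with $\kappa=\Omega\,\mathbb Ey^2/n$. ∎

## D Proof of Proposition 2

**An equation for the mean:** Let $\chi=1/(1+\mathbb E\ell_-)$, so that $0\le1-\chi\le1/\lambda$. The normal equation says $\lambda f=\sum_i(y_i-f(x_i))\psi_i$, and (4) gives $y_1-f(x_1)=(y_1-f_-(x_1))/(1+\ell_-(x_1))$. Take expectations and use Lemma 4(a,d). We find $\bar f=NT[\chi(f^*-\bar f)+\varepsilon]$ with $\|\varepsilon\|\prec n^{-1/2}$. Equivalently,
$$\bar f=P\big[\chi f^*+(1-\chi)\bar f+\varepsilon\big]. \tag{9}$$

By Lemma 2(a), $\|\partial_v^j\chi\|_\infty\lesssim|M^{1/2}v|^j/\lambda$ for each fixed $j\ge1$. By symmetry, $\chi$ is even in each coordinate. Hence $|\partial_b\chi(x)|\lesssim m_b|x_b|$, the functions $\partial_b\chi$ are orthogonal, and
$$\|\partial_v\chi\|\lesssim|Mv|. \tag{10}$$

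Let $\Pi_j$ be the projection onto level $j$.

**Lemma 5 (Low levels of a ridge function).** *Let $h\in L^2(N(0,1))$ be fixed, with normalized Hermite coefficients $h_p=0$ for $p<l$. For $j<l$, let $i\in\{l,l+1\}$ have the parity of $j$. Then, in $L^2$,*
$$\Pi_j\big(\chi\,h(w\cdot x)\big)=m_1^{(i-j)/2}\big[C_{ij}h_i\,\varphi_{je_1}+O(\theta+1/\lambda)\big],$$
*where $C_{ij}\ne0$ depends only on $i$ and $j$.*

*Proof.* Let $u=\varphi_0Q$ be a unit vector in level $j$. The polynomial $Q$ has degree $j$, and $\|Q\|\lesssim\|Q\|_{L^1}\le\|u\|\,\|1/\varphi_0\|\lesssim1$. Direct differentiation gives $\|\partial_w^p\varphi_0\|_{L^4}\lesssim m_1^{p/2}$. At most $j$ derivatives can fall on $Q$, so Leibniz's rule yields $\|\partial_w^p(\chi u)\|\lesssim m_1^{(p-j)/2}$ for fixed $p\ge j$.

Gaussian integration by parts gives
$$\langle\chi u,h(w\cdot x)\rangle=\sum_p\frac{h_p}{\sqrt{p!}}\,\mathbb E\,\partial_w^p(\chi u).$$
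By parity, only $p=i,i+2,\dots$ contribute. The terms with $p\ge i+2$ total at most $\|h\|\,\|\partial_w^{i+2}(\chi u)\|\lesssim m_1^{(i-j)/2+1}$. Leibniz's rule and $m_1^{1/2}\le1/\lambda$ give
$$\mathbb E\,\partial_w^i(\chi u)=\binom ij(\partial_w^jQ)\,\mathbb E\,\partial_w^{i-j}\varphi_0+O\big(m_1^{(i-j)/2}/\lambda\big).$$

The constant $\partial_w^jQ/\sqrt{j!}$ is the inner product of the coefficient tensor of $u$ with $((s_bw_b)_b)^{\otimes j}$. It equals $\langle u,\varphi_{je_1}\rangle+O(\theta+m_1)$. Finally,
$$\mathbb E\varphi_0(x+sw)=\exp\Big(-\frac{s^2}2\sum_b\omega_bw_b^2\Big)\mathbb E\varphi_0,$$
where $\sum_b\omega_bw_b^2=m_1(1+O(\theta+m_1))$ and $\mathbb E\varphi_0=1+O(1/\lambda)$. Differentiating $i-j$ times at $s=0$ completes the proof. ∎

**Part (a).** On level $j$, the operator $P$ has norm at most $\min(1,Nm_1^j)$, and $p_{je_1}$ is of this order. Apply Lemma 5 with $h=g$ on the levels $j<k$. If $j\not\equiv k$, the scale $m_1^{(k+1-j)/2}\min(1,Nm_1^j)$ is at most $\xi$. To see this, compare it with the term $j-1$ in the definition of $\xi$, or with the term $1$ if $j=0$.

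On the levels $j\ge k$, use
$$\|\chi f^*-\varphi_0\,g(s_1x_1)\|\lesssim\theta+1/\lambda,\qquad \varphi_0\,g(s_1x_1)=\sum_jg_j\varphi_{je_1}.$$
Combining these estimates with (9) gives
$$\bar f=\sum_jb_j\varphi_{je_1}+u,\qquad \sum_jb_j^2\asymp\sum_{j\ge1}b_j^2\asymp\xi^2,\qquad \|u\|\prec(\theta+1/\lambda)\xi+n^{-1/2}.$$
We can restrict to $j\ge1$ because $Nm_1^2\ge1$, so the maximum defining $\xi$ is not attained at $j=0$.

Both summands have polynomially bounded $\mathcal H$-norm, so Lemma 2(b) bounds their gradients by their $L^2$ norms. This proves the first claim. By (1), the derivative $\partial_1$ of the first summand has norm $\gtrsim\xi$. Its other partial derivatives have total squared norm $O(m_1\xi^2)$. The remaining claims follow.

**Parts (b) and (c).** For complex $\omega$ with positive real part, define
$$P(\omega)=N\omega T(1+N\omega T)^{-1},\qquad R(\omega)=\big(1-P(\omega)(1-\chi)\big)^{-1}P(\omega),$$
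and set $R(0)=0$. These operators are analytic in $\omega$, with $\|P(\omega)\|\le1$ and $\|R(\omega)\|\le2$. By (1), $a_bP=P(\omega_b)a_b$. Apply $a_b$ to (9) and solve for $a_b\bar f$:
$$a_b\bar f=R(\omega_b)\big[s_b^{-1}w_b\,\chi g'(w\cdot x)+E_b\big]+O(\|a_bP\varepsilon\|),$$
$$E_b=c_b\omega_b\,\chi x_bf^*+s_b^{-1}(\partial_b\chi)(f^*-\bar f).$$
By (10) and Lemma 2(c), $\|\sum_bv_bE_b\|\prec|Mv|$. By Lemma 2(b), $\sum_b\|a_bP\varepsilon\|^2\prec1/n$ and $\|\sum_bv_bc_b\omega_ba_b^*\bar f\|\prec|Mv|$.

Coordinates with $\omega_b<n^{-2}$ have $\|R(\omega_b)\|\le2/n$, and together contribute $O_\prec(n^{-1/2})$. Split the others into $O(\log d)$ blocks of the form $\omega_b\in(\bar\omega/2,\bar\omega]$. On each block, Cauchy's estimate gives
$$R(\omega_b)=\sum_{j\ge0}z_b^jR_j,\qquad z_b=\omega_b/\bar\omega-1,\qquad |z_b|\le\tfrac12,\qquad \|R_j\|\le2 .$$
Summing over $j$ and over the blocks shows that $\|\sum_bv_bc_bR(\omega_b)E_b\|\prec|Mv|+n^{-1/2}$. Thus, for unit $v$,
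$$\partial_v\bar f=\sum_bv_bw_bc_bs_b^{-1}R(\omega_b)\big[\chi g'(w\cdot x)\big]+O_\prec\big(|Mv|+n^{-1/2}\big). \tag{11}$$

For (b), require $\sum_{b\in\text{block}}v_bw_bc_bs_b^{-1}z_b^j=0$ for every block and every $j\le C\log d$. These $O(\log^2d)$ linear conditions make the sum in (11) $O_\prec(n^{-1/2})$.

For (c), apply Lemma 5 with $h=g'$ and $l=k-1$. Each level below $k-1$ has norm $O(m_1)$, because $i-j\ge2$. On the other levels $P(\omega_b)$ has norm at most $Nm_bm_1^{k-1}$. Hence $\|R(\omega_b)[\chi g'(w\cdot x)]\|\lesssim m_1+Nm_2m_1^{k-1}$ for $b\ge2$. Since $\sum_b|v_bw_b|\le1$, (11) gives (c). ∎

## E Proof of Proposition 3

Here we let $n$ denote the full batch size.

**Approximation:** Give $\nu$ the probability distribution proportional to $\langle g(x_1),\varphi_\nu\rangle^2$. By (1), $\mathbb E\nu_1\lesssim1$ and $\mathbb E\nu_b=c_b^2\omega_b^2$ for $b\ge2$. Therefore
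$$\mathbb E\log(\tau_0/\tau_\nu)=\sum_b\mathbb E\nu_b\log(1/\omega_b)\lesssim1+\log(1/m_1)=o(\log d).$$
By Markov's inequality, $N\tau_\nu\to\infty$ in probability under this distribution. Since $\|f^*-g(x_1)\|\to0$, we conclude that $\|(1-P)f^*\|\to0$.

By (1),
$$\mathcal N=\sum_bc_b^2\big[\partial_b^*\partial_b+\omega_b(\partial_b^2+\partial_b^{*2})+\omega_b^2\partial_b\partial_b^*\big].$$
Since $\sum_b\omega_b\le1$, this gives $\|\mathcal Nf^*\|\lesssim\|(1+\sum_b\partial_b^*\partial_b)f^*\|\lesssim1$. The operators $\mathcal N$ and $P$ commute, so Lemma 2(b) yields
$$\|\nabla(1-P)f^*\|^2\lesssim\|(1-P)f^*\|\,\|(1+\mathcal N)f^*\|\to0 .$$

**Estimation:** Put $r_i=y_i-(Pf^*)(x_i)$ and $U=\sum_i(r_i\psi_i-\mathbb E[r_i\psi_i])$. Since $n\mathbb E[r_i\psi_i]=\lambda Pf^*$, we have $\hat f-Pf^*=GU$. By Lemma 3, w.o.p.
$$\|\hat f-Pf^*\|_n^2=\langle U,GU\rangle_{\mathcal H}\lesssim\langle U,\bar GU\rangle_{\mathcal H}.$$
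The last quantity has expectation $O(n/\lambda)$. Lemma 3 and Markov's inequality now give
$$\|\hat f-f^*\|\to0,\qquad \frac1n\sum_i|\nabla\hat f(x_i)-\nabla f^*(x_i)|^2\to0$$
in probability. The second limit and the law of large numbers imply $\|Y-\mathbb E[g'(z)^2]\,ww^\top\|_*\to0$. Since $\mathbb E[g'(z)^2]>0$, dividing by the trace completes the proof. ∎
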